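\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\logit}{\operatorname{logit}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Robust individualized treatment rules with an unknown propensity score: exact minimax limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Robust regression recovers the optimal individualized treatment rule under a wrong baseline model, provided that treatment shifts the conditional outcome distribution and the propensity score is known. We determine how far the second requirement can be relaxed. The propensity score is an arbitrary function with log-odds bounded by $\lambda$, the baseline has no smoothness, and the treatment contrast is H\"older continuous in a fixed number of covariates. Suppose that the baseline is bounded by $B$ and the errors are independent of covariates and treatment. Then the contrast can be estimated uniformly consistently, even if the error law has no moments and is unknown apart from a bound on its spread. The minimax error is $\{8/\pi+o(1)\}\lambda B\log\log n/\log n$. Known normal errors divide it by exactly four, and known Cauchy errors reduce it to an explicit multiple of $1/\log n$. Suppose instead that the error law may vary with the covariates, and that baseline plus error has conditional tails bounded by $2\exp\{-(t/\sigma)^\alpha\}$. Then uniform consistency is possible if and only if $\alpha>1$, and the minimax error is asymptotic to $\lambda\sigma(\log n)^{1/\alpha-1}$. In each consistent case, the minimax regret among randomized procedures is asymptotically half the minimax error.

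\vspace{9pt}
\noindent{\it Key words and phrases:} Heavy-tailed errors; Individualized treatment rules; Minimax lower bound; Propensity score; Weighted polynomials.
\end{quotation}

\section{Introduction}

The best choice between two treatments is determined by the sign of the contrast between them at a patient's covariate value. Two nuisance functions complicate the estimation of this contrast: the baseline outcome and the propensity score. Methods such as A-learning \citep{robins2004} tolerate a wrong model for one of the two, but require a correct model for the other.

\citet{xiao2016} replaced the square loss in the A-learning criterion of \citet{lu2013} by the pinball, Huber and $\epsilon$-insensitive losses. Their Theorems 1 and 3 give consistency under a wrong baseline model, with no moment condition on the errors. These theorems rest on two main assumptions: the error is independent of treatment given the covariates, and the propensity score is known. The authors count the first as a cost, since it replaces the usual condition of mean zero. We ask whether it is strong enough to make the second unnecessary.

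Without such an assumption the answer is negative. \citet{robins1997} showed that an average treatment effect has no uniformly consistent estimator when both nuisance functions are unrestricted. For a constant effect and errors of mean zero, \citet{jin2025} proved a lower bound proportional to the product of the two nuisance errors.

A simple example shows that conditional independence does not always help. Suppose that patients are of two equally common types $z=\pm1$, and that type $z$ receives treatment $A=1$ with log-odds $z\lambda$. Let $G$ be independent of $(z,A)$ with $\Pr(G=j)=(1-e^{-\lambda})e^{-\lambda j}$ for $j\ge0$, and put
\begin{equation}\label{eq:example}
Y=R+(A-\tfrac12)b,\qquad R=-zb(G+\tfrac12).
\end{equation}
Every patient gains $b$ from treatment 1. Yet, listing the four values of $(z,A)$ gives
\[
\Pr(A=a,\,Y=jb)=\tfrac12\tanh(\lambda/2)\,e^{-\lambda|j|},\qquad a=0,1,\quad j\in\mathbb Z .
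\]
Exchanging the treatment labels therefore reverses the effect and leaves the law of $(A,Y)$ unchanged. If the type is a sufficiently irregular function of the covariates, no method can find the better treatment.

This example needs exponential tails that are related to the propensity score. We show that the contrast can be learned in several natural classes that exclude it, and we find the minimax error in each, including the constant. First, under conditional independence alone, exponential tails are the threshold for uniform consistency. Second, when the errors are independent of the covariates and the baseline is bounded, the errors may have arbitrarily heavy tails and an unknown law. This is our main result. Third, when the error law is known, Cauchy errors are asymptotically easier than normal errors.

Section 2 gives the model, reviews earlier work and defines the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

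\section{Treatment Rule Estimation with an Unknown Propensity Score}

\subsection{Basic Notations and Assumptions}

We observe $n$ independent copies of $(X,A,Y)$. The covariate $X\in[0,1]^d$ has a fixed, known density that is bounded away from zero. The treatment is $A\in\{0,1\}$, and larger $Y$ is better. We write $p(x)=\Pr(A=1\mid X=x)$ for the propensity score and keep $\pi$ for the circle constant. The model is
\begin{equation}\label{eq:model}
Y=\varphi(X)+(A-\tfrac12)\,C(X)+\epsilon .
\end{equation}
This is the additive model of \citet{xiao2016}, with $\{\frac12-p(X)\}C(X)$ absorbed into the baseline $\varphi$. The functions $\varphi$ and $p$ are only required to be measurable. We always assume the following.
\begin{itemize}
\item[(C1)] \textbf{Conditional independence:} $\epsilon\perp A\mid X$.
\item[(C2)] \textbf{Overlap:} $|\logit p(x)|\le\lambda$ for all $x$, where $0<\lambda<\infty$.
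\item[(C3)] \textbf{Contrast class:} $C$ belongs to a given class that contains all constants in $[-H,H]$, and whose members satisfy $|C|\le H$ and $|C(x)-C(x')|\le H\|x-x'\|^s$, where $0<s\le1$.
\end{itemize}
Condition (C3) covers bounded classes of linear contrasts as well as H\"older balls. We study four classes of distributions.
\begin{itemize}
\item $\cP_\alpha$, for $0<\alpha\le\infty$: the variable $R=\varphi(X)+\epsilon$ satisfies $\Pr(|R|>t\mid X)\le2\exp\{-(t/\sigma)^\alpha\}$ for all $t\ge0$. For $\alpha=\infty$ the condition is $|R|\le\sigma$.
\item $\cP_{\rm ind}$: $|\varphi|\le B$, $\epsilon\perp(X,A)$, and some interval of length $2\sigma$ contains $\epsilon$ with probability at least $3/4$. The law of $\epsilon$, including its location, is otherwise arbitrary.
\item $\cP_{\rm N}$: $|\varphi|\le B$, $\epsilon\perp(X,A)$, and $\epsilon\sim N(0,\sigma^2)$.
\item $\cP_{\rm C}$: $|\varphi|\le B$, $\epsilon\perp(X,A)$, and $\epsilon$ is Cauchy with median $0$ and scale $\sigma$.
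\end{itemize}
All constants defining a class are positive, fixed and known.

The optimal rule is $g^{\rm opt}=1\{C>0\}$. Under (C1), every quantile value function of \citet{xiao2016} assigns to a rule $g$ the same regret
\[
\mathrm{Reg}(g)=\E\big[\,|C(X)|\,1\{g(X)\ne g^{\rm opt}(X)\}\big].
\]
The minimax error and the minimax regret are
\[
\cE_n(\cP)=\inf_{\hat C}\sup_{\cP}\E\|\hat C-C\|_\infty,\qquad
\cR_n(\cP)=\inf_{\hat g}\sup_{\cP}\E\,\mathrm{Reg}(\hat g).
\]
Both infima include randomized procedures. We put $\ell_n=\log n/\log\log n$, and write $\sim$ between sequences whose ratio tends to one.

\subsection{Existing Results}

For the partially linear model without smoothness, \citet{ritov1990} showed that no estimator of the slope attains a polynomial rate. This leaves room for the logarithmic rates found here.

The use of light tails to overcome a bounded selection bias comes from sensitivity analysis. Building on \citet{rosenbaum2010}, \citet{howard2021} constructed a signed rank test whose power against a fixed normal alternative tends to one, however large the permitted bias. \citet{ma2024} proved that a normal mean can be estimated at the minimax rate $(\log n)^{-1/2}$ under bounded nonignorable missingness. In their one-sample problem, consistency is lost when the normal law is replaced by an unknown sub-Gaussian law. \citet{cai2025} give general conditions for identifying treatment effects without unconfoundedness.

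The results below differ from these in that the outcome law can be unknown, the errors need not have light tails, and the constants are exact. The order $1/\ell_n$ also arises when a normal variance is estimated in the presence of bounded unknown means \citep{kotekal2024}.

Our proofs borrow several tools. The random assignment of types in Lemma~\ref{lem:lower} follows \citet{robins1997}. Moment matching follows \citet{lepski1999} and \citet{cailow2011}. Example \eqref{eq:example} uses the shift property of the two-sided geometric law that is familiar in differential privacy \citep{ghosh2012}. Lemma~\ref{lem:range}(a) is the restricted range inequality of \citet{mhaskar1984}, and Lemma~\ref{lem:extremal} uses the discretization of potentials developed in weighted approximation \citep{totik1994,saff1997}. We prove the versions that we need.

\subsection{New Proposal}\label{sec:est}

Cut $[0,1]^d$ into cubes of side $1/\lceil(\log n)^{2/s}\rceil$. On each cube we estimate $C$ by a constant $\hat c\in[-H,H]$, using the $n_0$ observations in that cube. Call the resulting function $\hat C$.

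\medskip\noindent\textbf{Hyperbolic loss.} For $\cP_\alpha$ with $\alpha>1$, fix a small $\delta>0$ and put
\begin{equation}\label{eq:tuning}
T=\sigma(\log n)^{1/\alpha},\qquad K=(1-\delta)\frac{\log n}{T},\qquad b=(1+\delta)\frac{\lambda}{K}.
\end{equation}
Let $\psi(r)=\sinh(Kr)$ for $|r|\le T+b$, extended continuously by constants, and let $M(r)=\int_0^r\psi$. Take $\hat c$ to minimize
\begin{equation}\label{eq:loss}
\sum_i M\{Y_i-(A_i-\tfrac12)t\},\qquad t\in[-H,H].
\end{equation}

\medskip\noindent\textbf{Matching characteristic functions.} For $\cP_{\rm ind}$, let $J=\lfloor\ell_n/2\rfloor$ and $t_j=j/(J\sigma)$ for $0\le j\le J$. Each member of the class determines
\[
\phi_a(t)=\E\big[1\{A=a\}e^{itY}\mid X\in\text{cube}\big],\qquad a=0,1.
\]
Call the member \emph{feasible} if every $\phi_a(t_j)$ is at distance less than $n_0^{-1/2}\log n$ from its empirical value. Let $x_0$ be the center of the cube. Take $\hat c$ to be the average of the infimum and the supremum of $C(x_0)$ over feasible members, or $0$ if there are none. Feasibility is an open condition on the empirical values, so $\hat c$ is measurable.

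\medskip\noindent\textbf{The rule.} If $b'$ is the error bound for $\hat C$, draw $\xi$ uniformly from $[-b',b']$ and use $\hat g(x)=1\{\hat C(x)>\xi\}$.

\section{Asymptotic Properties}

\subsection{Minimax Limits: Heterogeneous Errors}

We begin with errors whose law may depend on the covariates in any way.

\begin{theorem}\label{thm:het}
Assume (C1)--(C3).
\begin{enumerate}
\item[(a)] If $1<\alpha\le\infty$, then
\[
\cE_n(\cP_\alpha)\sim2\,\cR_n(\cP_\alpha)\sim\lambda\sigma(\log n)^{1/\alpha-1}.
\]
\item[(b)] If $0<\alpha\le1$, then $\cE_n(\cP_\alpha)$ and $\cR_n(\cP_\alpha)$ are bounded away from zero.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The estimator \eqref{eq:loss} attains the bound in (a) up to the factor $(1+\delta)/(1-\delta)$. Its loss is convex and minimized at zero. On each cube it is therefore an instance of the criterion of \citet{xiao2016}, run with the wrong propensity score $1/2$ and the wrong baseline $0$.
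\item This loss differs sharply from the usual robust losses. It gives exponentially increasing weight to large residuals, up to a truncation point that a sample of size $n$ rarely exceeds.
\end{enumerate}

\subsection{Minimax Limits: Independent Errors with an Unknown Law}

Heavy tails are no longer an obstacle when all patients share one error law.

\begin{theorem}\label{thm:ind}
Under (C1)--(C3),
\[
\cE_n(\cP_{\rm ind})\sim2\,\cR_n(\cP_{\rm ind})\sim\frac{8}{\pi}\,\lambda B\,\frac{\log\log n}{\log n}.
\]
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The second estimator of Section~\ref{sec:est} attains the bound. The constant does not depend on $\sigma$, $d$ or the contrast class, and the lower bound holds already for constant contrasts.
\item Neither the independence of $\epsilon$ and $X$ nor the bound on $\varphi$ can simply be dropped. In \eqref{eq:example} with a small fixed $b$, one may regard $R$ either as a type-dependent error or as an unbounded baseline. In both cases Lemma~\ref{lem:lower} bounds the risks away from zero.
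\item The two hypotheses in the lower bound have different error laws. Their baselines occupy, apart from a short overlap, the two halves of an interval of length $4B$. The construction is in Lemma~\ref{lem:match}.
\end{enumerate}

\subsection{Minimax Limits: Normal and Cauchy Errors}

To measure the cost of not knowing the error law, we consider two of the laws used in the simulations of \citet{xiao2016}. Define the continuous function
\begin{equation}\label{eq:W}
W(B,\sigma)=B+\frac2\pi\int_B^\infty\arcsin\frac{\sinh\{\pi B/(2\sigma)\}}{\sinh\{\pi x/(2\sigma)\}}\,dx .
\end{equation}

\begin{theorem}\label{thm:known}
Under (C1)--(C3),
\[
\cE_n(\cP_{\rm N})\sim2\,\cR_n(\cP_{\rm N})\sim\frac2\pi\,\lambda B\,\frac{\log\log n}{\log n},
\qquad
\cE_n(\cP_{\rm C})\sim2\,\cR_n(\cP_{\rm C})\sim\frac{2\lambda W(B,\sigma)}{\log n}.
\]
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Cauchy errors are easier than normal errors by a factor of order $\log\log n$. The Cauchy characteristic function decays more slowly, so more of the distribution of the baseline can be recovered.
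\item The proofs of the upper bounds never use that $p$ and $\varphi$ are functions of an observed variable. All three theorems therefore remain true if $X$ is replaced by $(X,U)$ in (C1), (C2) and the class definitions, where $U$ is an unrecorded confounder and $C$ still depends on $X$ alone.
\end{enumerate}

\section{Discussion}

With a known propensity score and a linear contrast, \citet{xiao2016} obtain the rate $n^{-1/2}$ for errors that may be both heterogeneous and heavy-tailed. When only overlap is known, uniform consistency survives for heterogeneous errors with light tails, and for heavy-tailed errors with a common law and a bounded baseline. It fails when heterogeneity and heavy tails are allowed together.

Where consistency survives, the best error decreases only logarithmically. The theorems thus describe limits of estimation and do not offer a practical substitute for randomization. We make no claim about the computational cost of the second estimator. We have not treated adaptation to the constants of the classes, or more than one decision stage.

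\section*{Appendix A: Proofs of Asymptotic Properties}

Throughout, $\delta\in(0,1/2)$ is fixed and $n$ is large. Each bound is proved up to a factor that tends to one as $\delta\to0$. The letter $c$ denotes positive constants that may change and may depend on $\delta$ and the class. ``With high probability'' means with probability at least $1-n^{-c}$, uniformly over the class. We often use that
\begin{equation}\label{eq:stirling}
N\sim\kappa\ell_n\quad\Longrightarrow\quad N!=n^{\kappa+o(1)},\quad N^N=n^{\kappa+o(1)},\quad e^{O(N)}=n^{o(1)}.
\end{equation}

The number of cubes is at most a power of $\log n$, and $C$ oscillates by $O\{(\log n)^{-2}\}$ on each. By the Chernoff bound, all cubes have $n_0=n^{1-o(1)}$ with high probability. In the upper bounds we condition on the cube of every observation. The observations in one cube are then i.i.d., and expectations refer to their law.

\begin{lemma}\label{lem:upper}
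Let $b'\ge c/\log n$ be nonrandom. Suppose that on each cube $\sup_x|\hat c-C(x)|\le b'$ with high probability. Then $\cE_n\le\{1+o(1)\}b'$ and $\cR_n\le\{1+o(1)\}b'/2$.
\end{lemma}

\begin{proof}
By a union bound, $\|\hat C-C\|_\infty\le b'$ with high probability. Both losses are bounded, so the complementary event contributes $o(b')$. On the good event, the rule of Section~\ref{sec:est} errs at a point with $|C(x)|=v$ with probability at most $(2b'-v)_+/(2b')$. Finally, $v(2b'-v)_+/(2b')\le b'/2$.
\end{proof}

A \emph{mixture with effect $b$} consists of countably many types with given probabilities. Each type has a baseline value, a propensity and an error law. Drawing a type, and then $(A,Y)$ from \eqref{eq:model} with $C\equiv b$, defines the law of the mixture. The mixture is \emph{admissible} for $\cP$ if every assignment of types to the sets of a finite partition of $[0,1]^d$ gives a member of $\cP$.

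\begin{lemma}\label{lem:lower}
Suppose that admissible mixtures with effects $b$ and $-b$ have laws $\mathbb Q_+$ and $\mathbb Q_-$. Let $v$ be the total variation distance between $\mathbb Q_+^n$ and $\mathbb Q_-^n$. Then $\cE_n\ge b(1-v)$ and $\cR_n\ge b(1-v)/2$. Moreover, $v^2\le n\chi^2(\mathbb Q_+,\mathbb Q_-)$.
\end{lemma}

\begin{proof}
Split $[0,1]^d$ into $m$ sets of equal probability and give them independent random types. This defines two priors on $\cP$. If the covariates fall in distinct sets, the pairs $(A_i,Y_i)$ are conditionally i.i.d.\ with law $\mathbb Q_\pm$. The two marginal laws of the data are therefore within $v+n^2/m$ in total variation. For any decision, the two estimation errors add to at least $2b$ and the two regrets add to $b$. Average over the two priors and let $m\to\infty$. The last claim follows from Pinsker's inequality.
\end{proof}

The next lemma underlies all the upper bounds. A score that grows fast enough detects a shift despite a bounded distortion of the weights.

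\begin{lemma}\label{lem:score}
Let $w_0,w_1>0$ satisfy $|\log(w_1/w_0)|\le\Lambda$, and let $\Delta\ge\Delta_0=(1+\delta)\Lambda/K$. Suppose that $\psi$ is nondecreasing on $[u-\Delta/2,u+\Delta/2]$ and that $\psi'\ge K|\psi|$ on $[u-\Delta_0/2,u+\Delta_0/2]$. Then
\[
w_1\psi(u+\Delta/2)-w_0\psi(u-\Delta/2)\ge(1-e^{-\delta\Lambda})\min(w_0,w_1)\max_\pm|\psi(u\pm\Delta_0/2)| .
\]
\end{lemma}

\begin{proof}
By monotonicity we may take $\Delta=\Delta_0$. Put $a_\pm=\psi(u\pm\Delta_0/2)$. If $a_->0$, then $a_+\ge e^{(1+\delta)\Lambda}a_-$, so $w_0a_-\le e^{-\delta\Lambda}w_1a_+$. The case $a_+<0$ is symmetric. If $a_-\le0\le a_+$, the left side equals $w_1|a_+|+w_0|a_-|$.
\end{proof}

We must find how large $K$ can be when $\psi$ is a polynomial or a bounded analytic function. We treat two domains together:
\[
\begin{array}{llll}
\text{plane:}&\Omega=\mathbb C,&\zeta(z)=z,&\vartheta(z)=z;\\[2pt]
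\text{strip:}&\Omega=\{|\Im z|<\sigma\},&\zeta(z)=\sinh\frac{\pi z}{2\sigma},&\vartheta(z)=\tanh\frac{\pi z}{4\sigma}.
\end{array}
\]
In the second case $\vartheta$ maps $\Omega$ conformally onto the unit disc, so $-\log|\vartheta(z-t)|$ is the Green function with real pole $t$.

\begin{lemma}\label{lem:potential}
For each $B>0$ there is an even finite positive measure $\upsilon$ on $[-B,B]$ such that $L(z)=\int\log|\vartheta(z-t)|\,d\upsilon(t)$ is continuous on $\Omega$, and
\begin{align}
\partial_xL(x+iy)&=\frac2\pi\Re\arcsin\frac{\zeta(B)}{\zeta(x+iy)}&&(y\ne0),\label{eq:Lgrad}\\
L(x)-L(0)&=\frac2\pi\int_0^{|x|}\arcsin\min\Big\{1,\frac{\zeta(B)}{\zeta(v)}\Big\}\,dv&&(x\in\R).\label{eq:Lreal}
\end{align}
In particular $L(x)=L(0)+|x|$ on $[-B,B]$. In the plane, $\upsilon$ has mass $2B/\pi$. In the strip, $L(0)=-W(B,\sigma)$.
\end{lemma}

\begin{proof}
For $0<u\le B$ let $\Phi_u(z)=\{\zeta(z)^2-\zeta(u)^2\}^{-1/2}$ on $\Omega\setminus[-u,u]$, with the branch that is positive on $(u,\infty)$. We construct an even continuous subharmonic function $L_u$ that takes its minimum throughout $[-u,u]$ and satisfies $\partial_xL_u=\Re\Phi_u$ elsewhere.

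In the plane, take the logarithmic potential of the arcsine law on $[-u,u]$, namely $L_u(z)=\log|\{z+(z^2-u^2)^{1/2}\}/2|$.

In the strip, take $L_u(z)=-\Re\int_z^{+\infty}\Phi_u$. The function $\Phi_u$ is odd and decays exponentially. It is purely imaginary on both sides of the cut and on both boundary lines. Hence $L_u$ is single-valued, even, constant on the cut, and zero on the boundary and at infinity. Its value on the cut is $-\int_u^\infty\Phi_u<0$. By the maximum principle this is its minimum, so $L_u$ is subharmonic.

Put $L=(2/\pi)\int_0^BL_u\,d\zeta(u)$. Integrating $\Phi_u$ against $d\zeta(u)$ gives \eqref{eq:Lgrad} and \eqref{eq:Lreal}, and in the strip it gives $L(0)=-W$. Since $L_u\ge L_u(0)$ and $L_u(0)$ is integrable in $u$, dominated convergence shows that $L$ is continuous. In the plane, $\upsilon$ is the corresponding mixture of arcsine laws. In the strip, $L$ is bounded, subharmonic, harmonic off $[-B,B]$ and zero on the boundary, so the Riesz representation supplies $\upsilon$.
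\end{proof}

\begin{lemma}\label{lem:range}
For $K>0$ write $\|P\|_K=\sup_{x\in\R}|P(x)|e^{-K|x|}$.
\begin{enumerate}
\item[(a)] Let $P$ be a polynomial of degree at most $N$ and let $a=\pi N/(2K)$. Then $\|P\|_K$ is attained in $[-a,a]$, and for $|x|\ge a$,
\[
|P(x)|e^{-K|x|}\le\|P\|_K\exp\Big\{-N\int_1^{|x|/a}\arccos(1/v)\,dv\Big\}.
\]
\item[(b)] Let $P$ be analytic with $|P|\le1$ in the strip. If $\max_{|x|\le B}|P(x)|e^{-K|x|}\ge e^{-KW(B,\sigma)}$, then $\|P\|_K$ is attained in $[-B,B]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) use Lemma~\ref{lem:potential} in the plane with $B=a$, and in (b) use it in the strip. Let $m=\max_{|x|\le B}|P(x)|e^{-K|x|}$. The function $\log|P|-K\{L-L(0)\}$ is subharmonic off $[-B,B]$ and at most $\log m$ on that interval. In (a) it is bounded above at infinity, because $K\upsilon$ has mass $N$. In (b) its upper limits at the boundary and at infinity are at most $-KW\le\log m$. By the maximum principle it is at most $\log m$ everywhere. Now apply \eqref{eq:Lreal}.
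\end{proof}

\begin{lemma}\label{lem:extremal}
Given $B$, $\sigma$ and $\delta$, there are $B_1>B$ and $\sigma_1>\sigma$ with the following property. For all large $K$ there is an odd function $P$, real on $\R$, with
\[
P'(x)\ge K|P(x)|\quad\text{and}\quad|P(x)|\ge|x|\qquad(|x|\le B_1),
\]
and it can be chosen in either of the following forms.
\begin{enumerate}
\item[(a)] $P$ is a polynomial, increasing on $\R$, with degree at most $(1+\delta)2BK/\pi$ and coefficients bounded by $e^{O(K)}$.
\item[(b)] $P$ is analytic, with $|P|\le e^{(1+\delta)KW(B,\sigma)}$, on $|\Im z|\le\sigma_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work on $[-B,B]$, in the plane for (a) and in the strip for (b). Fix a small $\rho>0$. The function $\Re\arcsin$ is continuous on $\mathbb C$, is nonnegative on the right half-plane, and equals $\pi/2$ on $[1,\infty)$. By Lemma~\ref{lem:potential}, for small $\eta>0$ and $0\le x\le B$,
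\[
L(x+i\eta)>L(0)-\rho,\qquad\partial_xL(x+i\eta)>1\{x\ge\rho\}-\rho .
\]
Approximate $\upsilon$ weakly by a measure of the same mass with equal atoms of size $2\kappa$ at symmetric points $u_1,\dots,u_q\in[-B,B]$. Put
\[
Q(z)=\prod_{l=1}^q\vartheta(z-u_l+i\eta)\,\vartheta(z-u_l-i\eta).
\]
This function is even, and positive on $\R$. The kernel $\log|\vartheta(x+i\eta-t)|$ and its derivative are jointly continuous in $(x,t)$. A close enough approximation therefore gives
\begin{equation}\label{eq:Q}
\kappa\log Q(x)\ge L(0)-\rho,\qquad\kappa\,Q'(x)/Q(x)\ge1\{x\ge\rho\}-\rho\qquad(0\le x\le B).
\end{equation}

Let $m=\lceil\kappa K/(1-\rho)\rceil$, and let $j$ be the smallest odd integer with $j\ge6\rho K$. With $w(z)=\vartheta(z)/\vartheta(\rho)$, define
\[
S=(1+w)^j-(1-w)^j,\qquad P=S\,Q^m\exp[-m\{L(0)-\rho\}/\kappa].
\]
For $x>0$ we have $S\ge2w$ and $(1+w)S'/(jw')-S=2(1-w)^{j-1}\ge0$. Hence $S'/S\ge jw'/(1+w)>0$. For small $\rho$, this lower bound is at least $j/(3\rho)\ge2K$ on $(0,\rho]$, and $2w(x)\ge x$ on $[0,B]$.

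By \eqref{eq:Q}, $mQ'/Q$ is at least $-K$ on $[0,\rho]$ and at least $K$ on $[\rho,B]$. Thus $P'\ge KP$ and $P(x)\ge x$ on $[0,B]$. Oddness gives the two inequalities on $[-B,B]$.

In the plane, $2q\kappa=2B/\pi$, so $P$ has degree
\[
2qm+j=\Big\{\frac{2B}{\pi(1-\rho)}+6\rho\Big\}K+O(1).
\]
Its coefficients are $e^{O(K)}$ because $Q$ and $w$ do not depend on $K$. It is increasing on $\R$ because $S$ and each factor $(x-u_l)^2+\eta^2$ increase on $[B,\infty)$.

In the strip, $|Q|\le1$ and $|\vartheta|\le1$ on $|\Im z|\le\sigma-\eta$. There,
\[
\log|P|\le\Big[\frac{W+\rho}{1-\rho}+6\rho\log\{1+1/\vartheta(\rho)\}\Big]K+O(1).
\]
To finish, apply the construction with $B$ and $\sigma$ slightly enlarged, take $\rho$ and $\eta$ small, and use the continuity of $W$.
\end{proof}

The next lemma gives the least favorable mixtures for Theorem~\ref{thm:ind}. Let $\Pi$ be the set of the two propensities with log-odds $\pm\lambda$, and let $\partial=d/dx$.

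\begin{lemma}\label{lem:match}
Fix $0<k<2\lambda$. Put $a=\pi N/(2k)$, $I_-=[-\delta a,(1+\delta)a]$ and $I_+=-I_-$. For all large $N$ there are finitely supported probability measures $w_\pm$ on $I_\pm\times\Pi$ such that
\begin{multline}\label{eq:match}
\int(1-\partial/k)\{pG_1(x)+(1-p)G_0(x)\}\,dw_-(x,p)\\
=\int(1+\partial/k)\{pG_1(x+1)+(1-p)G_0(x)\}\,dw_+(x,p)
\end{multline}
for all polynomials $G_0,G_1$ of degree at most $N$.
\end{lemma}

\begin{proof}
Suppose that this fails for infinitely many $N$. For each such $N$, the two sides of \eqref{eq:match} range over disjoint compact convex sets of linear functionals on a finite-dimensional space. Some pair $(G_0,G_1)$ separates them strictly. After adding a common constant to $G_0$ and $G_1$, the left integrand is positive on $I_-\times\Pi$ and the right integrand is negative on $I_+\times\Pi$. Normalize so that $\max(\|G_0\|_k,\|G_1\|_k)=1$.

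For $r\in\{e^{\lambda},e^{-\lambda}\}$ put
\[
U_r(x)=rG_1(x)+G_0(x),\qquad V_r(x)=-rG_1(x+1)-G_0(x).
\]
The sign conditions say that $e^{-kx}U_r(x)$ decreases on $I_-$ and $e^{kx}V_r(x)$ increases on $I_+$. Let $a_1=(1+\delta)a$. The norms $\|U_r\|_k$ and $\|V_r\|_k$ are bounded. By Lemma~\ref{lem:range}(a), both $e^{-ka_1}|U_r(a_1)|$ and $e^{-ka_1}|V_r(-a_1)|$ are at most some $e_N\to0$. Monotonicity now gives
\begin{equation}\label{eq:sign}
U_r(x)\ge-e_Ne^{kx}\ \text{ on }I_-,\qquad V_r(x)\ge-e_Ne^{-kx}\ \text{ on }I_+,
\end{equation}
and, for $0\le x\le a_1$,
\begin{equation}\label{eq:size}
e^{-kx}|U_r(x)|\le|U_r(0)|+e_N,\qquad e^{-kx}|V_r(-x)|\le|V_r(0)|+e_N .
\end{equation}

Pass to a subsequence along which $G_i(j)\to g_i(j)$ for $i=0,1$ and every integer $j$. Then $|g_i(j)|\le e^{k|j|}$. Every integer eventually lies in $I_-\cap I_+$, so \eqref{eq:sign} yields
\[
r\,g_1(j)\ge-g_0(j)\ge r'g_1(j+1)\qquad\text{for all }j\in\mathbb Z\text{ and }r,r'\in\{e^{\lambda},e^{-\lambda}\}.
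\]
If $g_1(j)>0$, then $g_1(j-l)\ge e^{2\lambda l}g_1(j)$ for all $l\ge0$. If $g_1(j)<0$, then $g_1(j+l)\le e^{2\lambda l}g_1(j)$ for all $l\ge0$. Both are impossible because $k<2\lambda$. Hence $g_1\equiv0$, and then $g_0\equiv0$.

It follows that the right sides of \eqref{eq:size} tend to zero. Now $G_0(x)$ and $G_1(x)$ are fixed linear combinations of the two $U_r(x)$. Likewise, $G_0(x)$ and $G_1(x+1)$ are fixed linear combinations of the two $V_r(x)$. Therefore $|G_i(x)|e^{-k|x|}\to0$ uniformly on $[-a_1+1,a_1]$, which contains $[-a,a]$. By Lemma~\ref{lem:range}(a), this contradicts the normalization.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:het}.}
\begin{proof}
\emph{Upper bound.} Use \eqref{eq:tuning}. On a given cube put $t=\inf C-b$, so that $\Delta=C(X)-t\in[b,2b]$. Let
\[
Z=(2A-1)\,\psi\{R+(A-\tfrac12)\Delta\}.
\]
The derivative of \eqref{eq:loss} at $t$ is $-\frac12\sum_iZ_i$. By (C1),
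\[
\E(Z\mid X,R)=p(X)\,\psi(R+\Delta/2)-\{1-p(X)\}\,\psi(R-\Delta/2).
\]
When $|R|\le T$, Lemma~\ref{lem:score} bounds this below by $c\sinh(K|R|+Kb/2)\ge ce^{K|R|}$.

We also have $|Z|\le ce^{K\min(|R|,T)}$, $e^{KT}=n^{1-\delta}$ and $\Pr(|R|>T)\le2/n$. With $\mu=\E[e^{K|R|};|R|\le T]\ge1/2$, these give
\[
\E Z\ge c\mu-O(n^{-\delta}),\qquad\E Z^2=O(n^{1-\delta}\mu).
\]
By Chebyshev's inequality, $\Pr(\sum_iZ_i\le0)\le n^{-\delta+o(1)}$. Convexity then gives $\hat c\ge\inf C-b$ with high probability. By symmetry, $\hat c\le\sup C+b$ with high probability. Apply Lemma~\ref{lem:upper} with $b'=\{1+o(1)\}b$.

\emph{Lower bounds.} Use the mixture \eqref{eq:example} and its copy with the treatment labels exchanged. They have effects $\pm b$ and the same law. For either type,
\begin{equation}\label{eq:tail}
\Pr(|R|>t)\le\exp(\lambda/2-\lambda t/b).
\end{equation}
For finite $\alpha$, the tail condition of $\cP_\alpha$ is automatic when $t\le t_*=\sigma(\log2)^{1/\alpha}$.

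If $\alpha\le1$, then $(t/\sigma)^\alpha\le(t/t_*)\log2$ for $t\ge t_*$. By \eqref{eq:tail}, the mixtures are admissible for a small fixed $b$. Lemma~\ref{lem:lower} with $v=0$ proves (b).

If $\alpha>1$, take $b=(1-\delta)\lambda T/\log n$ and replace $R$ by $R\,1\{|R|\le T\}$. This makes the mixtures admissible when $\alpha=\infty$. For finite $\alpha$ and $t_*\le t\le T$, since $b\to0$,
\[
(t/\sigma)^\alpha\le(t/T)\log n=(1-\delta)\lambda t/b\le\lambda t/b-\lambda/2,
\]
so they are again admissible. By \eqref{eq:tail}, the truncation changes an observation with probability at most $e^{\lambda/2}n^{-1/(1-\delta)}=o(1/n)$. Lemma~\ref{lem:lower} applies with $v\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ind}.}
\begin{proof}
\emph{Upper bound.} By Hoeffding's inequality, the true distribution is feasible with high probability. Take any two feasible members, and mark the second with a tilde. Let $X$ and $\tilde X$ be independent draws from the cube, and put
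\[
Z=\varphi(X)+\tilde\varphi(\tilde X),\qquad\Delta=C(X)-\tilde C(\tilde X),\qquad p=p(X),\qquad\tilde p=\tilde p(\tilde X).
\]
Define a signed measure $D$ by
\[
D[P]=\E\{p(1-\tilde p)\,P(Z+\Delta/2)-(1-p)\tilde p\,P(Z-\Delta/2)\}.
\]
It has total variation at most one and is supported in $|z|\le2B+H$. If $F$ and $\tilde F$ are the characteristic functions of the two error laws, then
\[
\phi_1(t)\tilde\phi_0(t)-\phi_0(t)\tilde\phi_1(t)=F(t)\tilde F(t)\,D[e^{itz}].
\]
For $|t|\le1/\sigma$, both $|F(t)|$ and $|\tilde F(t)|$ are at least $\frac34\cos1-\frac14>\frac17$. Feasibility therefore gives $|D[e^{it_jz}]|\le n^{-1/2+o(1)}$ for $0\le j\le J$.

The Taylor polynomial $\sum_{l\le J}D[z^l](it)^l/l!$ differs from $D[e^{itz}]$ by at most $e^{O(J)}/J!$ on $[0,1/\sigma]$. By \eqref{eq:stirling}, it too is at most $n^{-1/2+o(1)}$ in modulus at each $t_j$. The $j$th Lagrange polynomial for the nodes $0,1/J,\dots,1$ has coefficients bounded by $2^JJ^J/\{j!(J-j)!\}\le(4e)^J$. Interpolation now gives
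\begin{equation}\label{eq:moments}
|D[z^l]|\le l!\,n^{-1/2+o(1)}\qquad(0\le l\le J).
\end{equation}

Let $K=(1-\delta)\pi J/(4B)$ and $b=(1+\delta)\lambda/K$. Take $P$ from Lemma~\ref{lem:extremal}(a), with $2B$ in place of $B$. Its degree is at most $(1-\delta^2)J$. By \eqref{eq:stirling} and \eqref{eq:moments},
\[
|D[P]|\le n^{-\delta^2/2+o(1)} .
\]
On the other hand, $|Z|\le2B$, and the two weights in $D$ have log-ratio at most $2\lambda$ in absolute value. If $\Delta\ge2b$ held everywhere, Lemma~\ref{lem:score} with $\Lambda=2\lambda$ would give $D[P]\ge cb$, a contradiction.

Thus the feasible values of $C(x_0)$ lie in an interval of length $2b+O\{(\log n)^{-2}\}$. Their midpoint is within $\{1+o(1)\}b$ of the true contrast throughout the cube. Since
\[
b\sim\frac{1+\delta}{1-\delta}\cdot\frac{8\lambda B}{\pi\ell_n},
\]
Lemma~\ref{lem:upper} gives the upper bound.

\emph{Lower bound.} Consider the density proportional to $(\cosh1-\cos y)/(1+y^2)$. It extends to an entire function bounded by $ce^{|\Im z|}/(1+|z|^2)$, and it is at least $c/(1+y^2)$ on $\R$. Rescale it to an even density $f$ with mass at least $3/4$ on $[-\sigma,\sigma]$. The inequality $1+y^2\le2(1+|z|^2)(1+|y+z|^2)$ and Cauchy's formula give
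\begin{equation}\label{eq:entire}
|f(y+z)|+|f'(y+z)|\le ce^{c|z|}f(y)\qquad(y\in\R,\ z\in\mathbb C).
\end{equation}

Let $N=\lceil(1+\delta)\ell_n/2\rceil$ and $k=2\lambda(1-\delta)$, and take $w_\pm$ from Lemma~\ref{lem:match}. Put
\[
b=\frac{B}{|I_\pm|}=\frac{1-\delta}{1+2\delta}\cdot\frac{4\lambda B}{\pi N},\qquad f_\pm=f\mp\frac{2b}{k}f' .
\]
Since $b\to0$, \eqref{eq:entire} shows that $f_\pm\ge f/2$. As $f'$ is odd, $f_\pm$ are densities with mass at least $3/4$ on $[-\sigma,\sigma]$.

Under hypothesis $\pm$, draw $(x,p)$ from $w_\pm$, draw $A$ with propensity $p$, and set
\[
Y=2bx\pm Ab+\epsilon_\pm,
\]
where $\epsilon_\pm$ is independent with density $f_\pm$. The term $2bx$ ranges over an interval of length $2B$. Moving the midpoint of this interval and the constant $\pm b/2$ into the error shows that the two mixtures are admissible, with effects $\pm b$.

Let $q_\pm(i,y)$ be their densities at $A=i$ and $Y=y$. Take $G_i(x)=f(y+ib-2bx)$ and $G_{1-i}=0$. Then $q_-(i,y)$ and $q_+(i,y)$ are the left and right sides of \eqref{eq:match}. Expand $f(y+ib-v)$ in powers of $v=2bx$. The terms of degree at most $N$ cancel by Lemma~\ref{lem:match}.

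By \eqref{eq:entire} and Cauchy's estimate on $|v|=N$, the coefficient of $v^l$ is at most $e^{O(N)}N^{-l}f(y)$. On $|v|\le3B$, which contains all the arguments used, the remainder and its derivative are thus at most $e^{O(N)}N^{-N}f(y)$. Hence
\[
|q_+(i,y)-q_-(i,y)|\le e^{O(N)}N^{-N}f(y).
\]
Inequality \eqref{eq:entire} also gives $q_\pm(i,y)\ge cf(y)$. The $\chi^2$ divergence is therefore at most $e^{O(N)}N^{-2N}=n^{-1-\delta+o(1)}$, and Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:known}.}
\begin{proof}
\emph{Upper bounds.} We first construct a real function $\Psi$ such that $\psi(v)=\E\Psi(v+\epsilon)$ satisfies, for $|v|\le B_1$,
\begin{equation}\label{eq:deconv}
\psi'(v)\ge K_1|\psi(v)|,\qquad|\psi(v)|\ge c|v|,\qquad\E\Psi(v+\epsilon)^2\le n^{1-\delta^2+o(1)},
\end{equation}
where $K_1=K-2B_1$.

For normal errors, let $K=(1-\delta)\pi\ell_n/(2B)$ and take $P$ from Lemma~\ref{lem:extremal}(a). Its degree is at most $N=\lfloor(1-\delta^2)\ell_n\rfloor$. Put $\Psi(y)=\E P(y+i\epsilon')$, where $\epsilon'$ is an independent copy of $\epsilon$. The law of $\epsilon+i\epsilon'$ is rotation invariant, so $\psi=P$. Since $\E|\epsilon+i\epsilon'|^{2l}=(2\sigma^2)^l\,l!$, the second moment is at most $e^{O(N)}N!$. This proves \eqref{eq:deconv}.

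For Cauchy errors, let $K=(1-\delta)\log n/(2W)$. Take $P$ from Lemma~\ref{lem:extremal}(b), and put $\psi(z)=P(z)e^{-z^2}$. Shifting the contour bounds its Fourier transform by $|\hat\psi(t)|\le cn^{(1-\delta^2)/2}e^{-\sigma_1|t|}$. Let $\Psi$ have Fourier transform $e^{\sigma|t|}\hat\psi(t)$. Then $\E\Psi(v+\epsilon)=\psi(v)$ and $|\Psi|\le cn^{(1-\delta^2)/2}$, which proves \eqref{eq:deconv}.

In either case let $b=(1+\delta)\lambda/K_1$ and $r=B_1-B$. For $t$ in a grid of mesh $(\log n)^{-2}$, let $\bar Z(t)$ be the average of $(2A_i-1)\Psi\{Y_i-(A_i-\frac12)t\}$ over the cube. If $b\le C-t\le2r$ throughout the cube, Lemma~\ref{lem:score} gives $\E\bar Z(t)\ge cb$. If $b\le t-C\le2r$ throughout, it gives $\E\bar Z(t)\le-cb$. By \eqref{eq:deconv}, Chebyshev's inequality and a union bound, all these $\bar Z(t)$ have the signs of their means with high probability.

The estimator of Theorem~\ref{thm:ind}, run with $3\sigma$ in place of $\sigma$, gives a pilot $\tilde c$ within $r/2$ of $C$ with high probability. Let $\hat c$ be the smallest grid point in $[\tilde c-r,\tilde c+r]$ with $\bar Z\le0$, or $\tilde c$ if there is none, projected onto $[-H,H]$. Then $\sup|\hat c-C|\le\{1+o(1)\}b$ with high probability, and Lemma~\ref{lem:upper} applies.

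\emph{Lower bounds.} Let $f$ be the error density. A finitely supported probability measure $w$ on $[-B,B]\times\Pi$ defines an admissible mixture with effect $b$ and density $q(a,y)$. Put
\[
D_w[P]=\int\{pP(u+b/2)-(1-p)P(u-b/2)\}\,dw(u,p),\qquad h_w(y)=D_w[f(y-\cdot)].
\]
Then $h_w(y)=q(1,y)-q(0,y)$. Exchanging the labels gives a mixture with effect $-b$. By Lemma~\ref{lem:lower}, it suffices to find $w$ with
\begin{equation}\label{eq:goal}
\sum_{a=0,1}\int\frac{h_w(y)^2}{q(a,y)}\,dy=o(1/n).
\end{equation}

We use the following observation. If a real function $P$ has $D_w[P]>0$ for all $w$, then
\begin{equation}\label{eq:growth}
\max_\pm|P(x\pm b)|>e^{\lambda}|P(x)|\qquad(|x|\le B-b/2).
\end{equation}
Indeed, point masses $w$ give $P(x+b)>e^\lambda P(x)$ and $P(x-b)<e^\lambda P(x)$. Use the first inequality when $P(x)\ge0$ and the second when $P(x)<0$.

For normal errors, let $N=\lceil(1+\delta)\ell_n\rceil$, $b=2(1-\delta)\lambda B/(\pi N)$ and $K=\lambda/b$. For a polynomial $P$ of degree at most $N$, Lemma~\ref{lem:range}(a) shows that $\|P\|_K$ is attained at a point with $|x|\le(1-\delta)B$. At that point \eqref{eq:growth} fails. By separation in finite dimensions, some $D_w$ therefore annihilates all such polynomials.

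Let $v_a$ be the mean of $Y$ in arm $a$ under this $w$. Jensen's inequality gives $q(a,y)\ge cf(y-v_a)$, and the Hermite expansion gives
\[
\int\frac{h_w(y)^2}{f(y-v_a)}\,dy=\sum_{l>N}\frac{D_w[(\cdot-v_a)^l]^2}{\sigma^{2l}\,l!}\le\frac{e^{O(N)}}{N!}=n^{-1-\delta+o(1)}.
\]
This proves \eqref{eq:goal}.

For Cauchy errors, let $B_0=(1-\delta)B$, $\sigma_0=(1-\delta)\sigma$ and $W_0=W(B_0,\sigma_0)$. Put
\[
K=(\tfrac12+2\delta)\frac{\log n}{W_0},\qquad b=(1-\delta)\frac\lambda K,\qquad\eta=n^{-1/2-\delta}.
\]
Since $q(a,y)\ge cf(y)$, it suffices to find $w$ with $\int h_w^2/f\le\eta^2$. Suppose that there is none. Let $\Psi$ be the element of least norm in the closed convex hull of the functions $h_w/f$ in $L^2(f)$, scaled to have norm one. Then $P(z)=\int\Psi(y)f(y-z)\,dy$ satisfies $D_w[P]\ge\eta$ for all $w$. In particular \eqref{eq:growth} holds, and $\max_\pm|P(\pm b/2)|\ge\eta$.

By the Cauchy--Schwarz inequality, $P$ is analytic with $|P(z)|\le c(1+|z|)$ on $|\Im z|\le\sigma_0$. So $P_1(z)=P(z)/\{c'(z+2i\sigma)\}$ is bounded by one there, for a suitable constant $c'$. Moreover,
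\[
\max_{|x|\le B_0}|P_1(x)|e^{-K|x|}\ge c\eta\ge e^{-KW_0}.
\]
By Lemma~\ref{lem:range}(b), $\|P_1\|_K$ is attained at some $x\in[-B_0,B_0]$. At this point,
\[
|P(x\pm b)|\le\{1+O(b)\}\,e^{(1-\delta)\lambda}|P(x)|,
\]
which contradicts \eqref{eq:growth}. This proves \eqref{eq:goal}.
\end{proof}

\end{document}
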